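# LOCAL STABILITY OF SPECTRAL PROJECTED GRADIENT METHODS ON NEARLY ROUND CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral projected gradient iteration without line search is considered near a minimizer on a $C^2$ part of the boundary of a convex set in $\mathbb R^n$. The multiplier is assumed positive, the tangential Hessian positive definite, and the steplength safeguards inactive. The least condition number at which local linear convergence can fail is determined in terms of the relative spread $\varepsilon$ of the principal curvatures. It has order $\varepsilon^{-2}$ for $n\ge4$, and it is $(1+o(1))\varepsilon^{-20/3}$ as $\varepsilon\to0$ for $n=3$. The failures are produced by strictly convex quadratics. Consequences for the nonmonotone line search are also obtained. If $\varepsilon=0$, a long enough memory makes backtracking stop near the solution. If $\varepsilon>0$ and the sufficient decrease parameter is below $1/2$, there is a quadratic for which no memory guarantees this.

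**Key words.** projected gradients, spectral gradient method, local convergence, principal curvatures, nonmonotone line search

**AMS subject classifications.** 65K05, 90C20, 90C25, 90C30

## 1. Introduction.

We study spectral projected gradient methods near a solution that lies on a curved part of the boundary of the feasible set. These methods, SPG1 and SPG2, were introduced by Birgin, Martínez, and Raydan [2]. They project a gradient step of the length proposed by Barzilai and Borwein [1], and they control it with the nonmonotone line search of Grippo, Lampariello, and Lucidi [8].

Without constraints, the line search is not needed near a nondegenerate minimizer, however ill conditioned it may be. Raydan [11] proved convergence for strictly convex quadratics, and Dai and Liao [7] showed that it is R-linear. See Yang and Yuan [13] for the sharp local rate, also for nonquadratic functions. The same theory applies at a nondegenerate solution on a polyhedron, where the iteration reduces to the unconstrained one on a face. See [4] for the effect of linear constraints on the steplength. The cycles found by Dai and Fletcher [6] on a box, and by Burdakov, Dai, and Huang [3] for a strongly convex function, occur away from the solution.

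On a curved boundary the reduced Hessian of the Lagrangian is a sum $A+K$, where $A$ comes from the objective and $K$ from the curvature. The spectral steplength measures only $A$, and the projection accounts for $K$. The final remarks of [2] suggest turning an ellipsoid into a ball in order to make projections cheap. This also makes $K$ a multiple of the identity, and then the linearized iteration is exactly the unconstrained spectral method for $A+K$. It is natural to ask how round the set must be for the unconstrained behavior to survive.

Let $\varepsilon$ be the relative spread of the principal curvatures at a $C^2$ boundary point. Consider the problems solved at that point with a positive multiplier, $A$ positive definite, and inactive safeguards. Let $\kappa^*$ be the infimum of the condition number of $A+K$ over those problems for which the iteration without line search is not locally R-linearly convergent. We prove that $\kappa^*=\infty$ if $\varepsilon=0$, and that otherwise

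$$\frac{\varepsilon^{-2}}{4000}\le\kappa^*\le C_0\,\varepsilon^{-2}\quad(n\ge4),\qquad\qquad \kappa^*=(1+o(1))\,\varepsilon^{-20/3}\quad(n=3,\ \varepsilon\to0),$$

where $C_0$ is an absolute constant. The upper bounds come from cycles of directions along which the error grows. Cycles of directions were used by Li, Jiang, and Hong [10] to rule out superlinear convergence in the unconstrained case.

In section 2 we linearize the iteration and prove a stability result that holds in every dimension. In section 3 we show that its order is sharp for $n\ge4$. Section 4 gives the threshold for $n=3$. In section 5 we return to the line search and obtain a characterization of balls. Section 6 contains some final remarks.

## 2. Stability in any dimension.

The problem is to minimize $f$ on a closed convex set $\Omega\subset\mathbb R^n$. We write $g=\nabla f$, $P$ for the projection on $\Omega$, and $\|\cdot\|$ for the 2-norm. The parameters are $0<\alpha_{\min}<\alpha_{\max}$, $\gamma\in(0,1)$, and $0<\sigma_1<\sigma_2<1$. A *run* starts from any $x_0\in\Omega$ and $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$ and repeats the following steps.

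**ALGORITHM 2.1.**

*Step 1.* Choose a reference value $f_k^{\rm ref}\in[f(x_k),\infty]$ and set $\lambda\leftarrow1$.

*Step 2.* Set $x_+=P(x_k-\lambda\alpha_kg(x_k))$ (first variant) or $x_+=x_k+\lambda[P(x_k-\alpha_kg(x_k))-x_k]$ (second variant). If
$$f(x_+)\le f_k^{\rm ref}+\gamma\langle g(x_k),x_+-x_k\rangle\tag{1}$$
fails, *backtrack*: replace $\lambda$ by a number in $[\sigma_1\lambda,\sigma_2\lambda]$ and repeat Step 2.

*Step 3.* Set $\lambda_k=\lambda$, $x_{k+1}=x_+$, $s_k=x_{k+1}-x_k$, and $b_k=\langle s_k,g(x_{k+1})-g(x_k)\rangle$. Let $\alpha_{k+1}$ be $\alpha_{\max}$ if $b_k\le0$, and the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $\|s_k\|^2/b_k$ otherwise.

When $f_k^{\rm ref}$ is the largest of the last $M$ function values, the two variants are SPG1 and SPG2. When $f_k^{\rm ref}=\infty$ they coincide, and we speak of the *pure iteration*. There is no stopping test, so a stationary point is simply repeated.

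Fix a point near which the boundary of $\Omega$ is a $C^2$ hypersurface. Choose orthonormal coordinates $x=(y,h)\in\mathbb R^{n-1}\times\mathbb R$ in which this point is $0$ and $\Omega$ is locally $\{h\ge\varphi(y)\}$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Then $h\ge0$ on $\Omega$. If $k_{\min}$ and $k_{\max}$ are the extreme eigenvalues of $\nabla^2\varphi(0)$, we define
$$\varepsilon=\frac{k_{\max}-k_{\min}}{k_{\max}+k_{\min}},$$
with $\varepsilon=0$ if both vanish.

We call $f$ *admissible* if it is $C^2$ near $0$, $g(0)=(0,\mu)$ with $\mu>0$, and $A=\nabla^2_{yy}f(0)$ is positive definite. **Throughout, the safeguards are assumed wide enough that the eigenvalues of $A$ lie in $(1/\alpha_{\max},1/\alpha_{\min})$.** With $K=\mu\nabla^2\varphi(0)$,
$$f(y,\varphi(y))=f(0)+\tfrac12\langle y,(A+K)y\rangle+o(\|y\|^2).\tag{2}$$
We denote by $\kappa$ the condition number of $A+K$ and by $\bar k$ the midpoint of the spectrum of $K$. Thus $\|K-\bar kI\|=\bar k\varepsilon$.

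A class of runs is *stable* if there are $C$ and $\theta<1$ such that $\|x_k\|\le C\theta^k\|x_0\|$ whenever $\|x_0\|$ is small enough. The pure iteration is *unstable* if runs starting arbitrarily close to $0$ leave a fixed neighborhood of $0$.

Our first lemma contains the classical formula for the derivative of a projection; see Holmes [9].

**LEMMA 2.1.** *Let $f$ be admissible. There are $C,\lambda_{\min}>0$, independent of the reference values, such that the following hold near $0$.*

(i) *All trial points satisfy $\|x_+\|\le C\|x_k\|$, and $\lambda_k\ge\lambda_{\min}$.*

(ii) *Uniformly for $t$ in compact subsets of $(0,\infty)$, $P(x-tg(x))=(y^+,\varphi(y^+))$ with $(I+tK)y^+=(I-tA)y+O(h)+o(\|x\|)$.*

(iii) $h_{k+1}\le C\|x_k\|^2$.

*Proof.* The bound on $x_+$ holds because $P$ is nonexpansive and $P(-tg(0))=0$. In both variants $\langle g(x_k),x_+-x_k\rangle\le-\|x_+-x_k\|^2/(\lambda\alpha_k)$. Hence (1) holds once $\lambda\alpha_kL_g\le2(1-\gamma)$, where $L_g$ is a local Lipschitz constant of $g$. This proves (i).

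The last coordinate of $x-tg(x)$ is negative, so its projection lies on the boundary and
$$x-tg(x)-(y^+,\varphi(y^+))=\tau(\nabla\varphi(y^+),-1)$$
for some $\tau>0$. The last coordinate gives $\tau=t\mu+O(\|x\|)$, and the others give (ii).

Part (iii) follows from (i) and (ii), unless the second variant rejects its first trial point $x_+$. In that case $(1-\gamma)\langle g(x_k),x_+-x_k\rangle\ge-O(\|x_k\|^2)$. The inner product equals $-\mu h_k+O(\|x_k\|^2)$. So $h=O(\|x_k\|^2)$ on the whole segment from $x_k$ to $x_+$. □

For a shift $\beta$ and a scale $D>0$, to be chosen, put
$$B=(A+\beta I)/D,\qquad E=(K-\beta I)/D,\qquad H=B+E,\qquad\rho_k=(1/\alpha_k+\beta)/D.$$
Let $R(d)=\langle d,Bd\rangle/\|d\|^2$ and $d_k=y_{k+1}-y_k$. Lemma 2.1 leads to the *model*
$$(\rho_kI+E)y_{k+1}=(\rho_kI-B)y_k,\qquad\rho_{k+1}=R(d_k).\tag{3}$$
Its first equation gives
$$(\rho_kI+E)d_k=-Hy_k,\qquad Hy_{k+1}=(B-\rho_kI)d_k.\tag{4}$$
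In particular, $d_k=0$ only if $y_k=0$.

Take a sequence of runs with $0\ne x_0\to0$ and divide each run by its $\|x_0\|$. Along a diagonal subsequence, all scaled iterates and all $\alpha_k,\lambda_k$ converge. By Lemma 2.1 the limits have the form $(y_k,0)$ for $k\ge1$. We call $\{y_k\}_{k\ge2}$ a *limit trajectory*.

For the pure iteration, a limit trajectory obeys (3) as long as $y_k\neq0$. For the first variant, replace $\alpha_k$ by $\lambda_k\alpha_k$ in the definition of $\rho_k$. Then (3) holds in the *relaxed* form in which $\{\rho_k\}$ is bounded and $\rho_{k+1}\ge R(d_k)$. If $E=0$, the same is true for the second variant, with $\rho_k/\lambda_k$ in place of $\rho_k$.

Our examples are all built as follows. Given $0<e<\varepsilon$, choose $\mu$ so that $\bar k=e/\varepsilon<1$, and take $\beta=\bar k$, $D=1$. Then $\|E\|=e$. The bisectors of the two extreme principal directions give orthonormal vectors $w,w'$ with $Ew=ew'$ and $Ew'=ew$. Any symmetric $B$ with extreme eigenvalues $1$ and $N$ is realized by the admissible, strictly convex quadratic
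$$f(y,h)=\mu h+\tfrac12\langle y,(B-\bar kI)y\rangle+\tfrac12(1-\bar k)h^2.\tag{5}$$
For this $f$, Step 3 gives $\rho_{k+1}\in[1,N]$ whenever $s_k\ne0$. A *state* is a pair $(y,\rho)$ with $y\ne0$ and $\rho\in[1,N]$, and interiors are relative to the set of states.

Let $T$ be a nonempty set of states that is invariant under $y\mapsto ty$, $t\ne0$. We call $T$ an *expanding trap* if there are a linear form $\chi(y)$, nonzero on $T$, and an integer $m$ such that $T\cap\{|\chi|=1\}$ is compact and $m$ steps of (3) map $T$ into its interior while multiplying $|\chi|$ by at least $3$.

Part (i) of the next lemma adapts a compactness principle used by Yang and Yuan [15].

**LEMMA 2.2.** (i) *Consider all pure runs, or all runs of one variant. If every limit trajectory has $\liminf\|y_k\|=0$, this class is stable.*

(ii) *If the model of* (5) *has an expanding trap, the pure iteration is unstable.*

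*Proof.* (i) There is an $m$ such that $\|x_0\|\le1/m$ implies $\|x_j\|\le\|x_0\|/2$ for some $j\le m$. Otherwise some limit trajectory would have $\|y_k\|\ge1/2$ for all $k$. Tails of runs are runs, and one step multiplies the norm by at most $C$. Stability follows.

(ii) Start from $(y,\varphi(y))$ with $(y,\rho)\in T$. By compactness, the first $m$ model steps divided by $|\chi(y)|$ are bounded away from zero, so the Rayleigh quotient is continuous there. By Lemma 2.1(ii), the scaled true states converge uniformly to those of the model as $y\to0$. Hence, while $|\chi|$ is below a fixed level, $m$ true steps return to $T$ and at least double $|\chi|$. □

To prove stability we measure the error in the norm induced by $B^{-1}$, as Raydan and Svaiter [12] did for the Cauchy–Barzilai–Borwein method. See [14] for Lyapunov functions in the unconstrained case.

**LEMMA 2.3.** *Let $B$ be positive definite, $y\ne0$, $\rho>0$, $\rho'\ge R(By)$, and $y'=(I-B/\rho)y$. Then*
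$$\frac{\langle y',By'\rangle}{\rho'^2}\le\frac{\|y'\|^2}{\rho'}+\frac{\|y\|^2}{2\rho}.$$

*Proof.* Put $Z=B/\rho'$ and $c=\rho'/\rho$. The hypothesis is $\langle y,Z^2(Z-I)y\rangle\le0$, and the claim is $\langle y,(Z-I)(I-cZ)^2y\rangle\le c\|y\|^2/2$. It suffices to observe that, for $z\ge0$,
$$(z-1)(1-cz)^2=(z-1)+2cz(1-z)+c^2z^2(z-1)\le(1+c^2)z^2(z-1)+c/2.\qquad\square$$

**THEOREM 2.4.** *Let $f$ be admissible with $\kappa\varepsilon^2\le1/4000$. Then the pure iteration is stable. Moreover, there is an $M_0$ such that, for $M\ge M_0$, every SPG1 sequence converging to $0$ backtracks only finitely often. If $\varepsilon=0$, the same holds for SPG2.*

*Proof.* Take $\beta=\bar k$ and let $D$ be the least eigenvalue of $A+\bar kI$. Then $I\preceq B\preceq NI$ and $\|E\|\le\varepsilon$, where $N\le\kappa(1+\varepsilon)/(1-\varepsilon)\le2\kappa$. So $\tau=\varepsilon\sqrt N\le1/40$.

Consider a relaxed limit trajectory that never vanishes. It has $\rho_k\ge1$. Put $\|y\|_*^2=\langle y,B^{-1}y\rangle$ and
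$$\hat y_k=y_k+B^{-1}Ey_{k+1},\qquad G_k=\|\hat y_k\|^2/\rho_k,\qquad S_k=\|d_k\|_*^2.$$
Then $d_k=-B\hat y_k/\rho_k$, $S_k=\langle\hat y_k,B\hat y_k\rangle/\rho_k^2$, and $\|Ed_k\|\le\tau\sqrt{S_k}$.

Apply Lemma 2.3 to $y=\hat y_k$ and $y'=\hat y_k+d_k=\hat y_{k+1}-B^{-1}Ed_{k+1}$. Both the 2-norm and the $B$-norm of $B^{-1}Ed_{k+1}$ are at most $\tau\sqrt{S_{k+1}}$. The triangle inequality therefore gives
$$(1-2\tau)^2S_{k+1}\le G_{k+1}+G_k/2.\tag{6}$$
From $y_{k+1}=\hat y_k+d_k-B^{-1}Ey_{k+1}$ we get $\|Ey_{k+1}\|\le2\tau(\|\hat y_k\|+\sqrt{S_k})$. Hence
$$\|y_{k+1}\|_*^2-\|y_k\|_*^2=S_k-2G_k+\frac2{\rho_k}\langle\hat y_k,B^{-1}Ey_{k+1}\rangle\le(1+2\tau)S_k-(2-6\tau)G_k.$$
We sum this inequality and use (6). Since $\frac32(1+2\tau)(1-2\tau)^{-2}<2-6\tau$, we obtain $\sum G_k<\infty$. Thus $d_k\to0$, and $y_k\to0$ by (4). By Lemma 2.2(i) the first variant, which includes the pure iteration, is stable with constants independent of the reference values. So is the second variant if $\varepsilon=0$.

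By (2) and $\mu>0$, there is $c_1>0$ with $f(x)-f(0)\ge c_1\|x\|^2$ on $\Omega$ near $0$. Consider a sequence converging to $0$, and let $k$ be large. The first trial point lies on the boundary, so Lemma 2.1 and stability give
$$f(x_+)-f(0)-\gamma\langle g(x_k),x_+-x_k\rangle\le C_1\|x_{k-1}\|^2\le C_1C^2\theta^{2(M_0-2)}\|x_{k-M_0+1}\|^2.$$
The constants do not depend on $M$. Choose $M_0$ so that the last coefficient is at most $c_1$. Then (1) holds for $M\ge M_0$. □

## 3. Instability in four or more variables.

From now on $a\lesssim b$, $a\ll b$, and $a\sim b$ mean that $a/b$ is bounded, tends to $0$, and tends to $1$, respectively. We write $a\asymp b$ for $a\lesssim b\lesssim a$. All estimates are uniform over the data allowed by the hypotheses.

We let one eigenvalue of $B$ grow like $e^{-2}$. Five steps of (3) will then act on the remaining variables through the map
$$F(p)=\Big(I-\frac{B_0}{\tilde\rho}\Big)\Big(I-\frac{B_0}\rho\Big)p+\frac{\langle\omega,p\rangle}{\rho^2\tilde\rho^2}B_0\omega,\qquad\rho=\frac{\langle p,B_0p\rangle}{\|p\|^2},\quad\tilde\rho=\rho+\frac{\langle\omega,p\rangle^2}{\rho^2\|p\|^2}.$$

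**LEMMA 3.1.** *For $n\ge4$ there are a matrix $B_0$ with least eigenvalue $1$, a vector $\omega$, and a symmetric cone $\mathcal C\subset\{p\in\mathbb R^{n-2}:p^{(1)}\neq0\}$ with compact section $\{p^{(1)}=1\}$, such that $F^3$ maps $\mathcal C$ into its interior and multiplies $|p^{(1)}|$ by at least $4$. Moreover, $\langle\omega,F^j(p)\rangle\ne0$ on $\mathcal C$ for $j=0,1,2$.*

*Proof.* Suppose first that $n=4$. Let $a\to\infty$, $\psi\in[1/2,2]$, $t_*=\psi a^{-2}$, $B_0=\operatorname{diag}(1,a)$, and $\omega=a^{5/2}(-t_*,1)$. With $\Gamma=a^5(t-t_*)/(\rho\tilde\rho)^2$,
$$F(1,t)=\Big(\big(1-\tfrac1\rho\big)\big(1-\tfrac1{\tilde\rho}\big)-t_*\Gamma,\ \ -\tfrac{(a-1)t}{1+at^2}\big(1-\tfrac a{\tilde\rho}\big)+a\Gamma\Big).\tag{7}$$
Let $\mathcal C$ consist of the vectors of slope $t=t_*+ca^{-5/2}$ with $c\in[1/2,2]$. For these, $\rho=1+O(a^{-3})$, $\tilde\rho\sim1+c^2$, and $\Gamma\asymp a^{5/2}$. So $F(1,t)=(-t_*\Gamma+O(a^{-3}),\,a\Gamma+O(1))$. Its first component has order $a^{1/2}$, and its slope is
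$$-(a^3/\psi)\big(1+O(a^{-7/2})\big).\tag{8}$$

For $a\lesssim t\lesssim a^3$ we have instead $\rho\sim a$, $\tilde\rho\sim a^3$, and $\Gamma\sim t/a^3$. Hence
$$F(1,t)=\big(1+o(1),\ -(1+o(1))/t+(1+o(1))\,t/a^2\big).$$
Two applications of $F$ therefore take the slope $-a^3/\psi$ first to $-(1+o(1))a/\psi$ and then to $(\psi-1/\psi+o(1))/a$. By the intermediate value theorem we can choose $\psi$ so that the last slope equals $t_*+a^{-5/2}$.

In this range, each of the four terms in (7) has a bounded logarithmic derivative with respect to $\log|t|$. So the error in (8) changes the last slope by $O(a^{-9/2})\ll a^{-5/2}$. This proves the lemma for a fixed large $a$.

For $n>4$, extend $B_0$ by the identity and $\omega$ by zeros. The map $F$ multiplies the new block $\tilde p$ by a number in $[0,1]$, and the old components depend on $\tilde p$ only through $\|\tilde p\|$. It suffices to add to the definition of $\mathcal C$ that $\|\tilde p\|/|p^{(1)}|$ is at most a small absolute constant. □

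**THEOREM 3.2.** *There is an absolute constant $C_0$ such that, if $n\ge4$ and $\varepsilon>0$, the pure iteration is unstable for some admissible strictly convex quadratic with $\kappa\le C_0\varepsilon^{-2}$.*

*Proof.* We use (5). Write $y=(u,v)$, where $v$ is the coordinate along $w'$ and the orthonormal coordinates $u$ are chosen so that $w=\omega/\|\omega\|$. Take $B=\operatorname{diag}(B_0,N)$ with $N=\|\omega\|^2/e^2$. Let $d_k=(\Delta u_k,\Delta v_k)$, and let $q_k=Nv_k+e\langle w,u_k\rangle$ be the last component of $Hy_k$. By (3) and (4),
$$\rho_k\Delta u_k=-B_0u_k-ev_{k+1}w+O(e\|u_{k+1}\|),\qquad\rho_k\Delta v_k=-q_k-e\langle w,\Delta u_k\rangle,$$
$$q_{k+1}=(N-\rho_k)\Delta v_k,\qquad N-\rho_{k+1}\sim N\|\Delta u_k\|^2/\|d_k\|^2.$$

Say that a state is *at rest* if $|q|\le\zeta e\|u\|$ and its second entry is within $\zeta$ of $R((B_0u,0))$. Let state 1 be at rest, with $p=B_0u_1$ a unit vector for which $\langle\omega,p\rangle$ and $F(p)$ are bounded away from zero. Let $\rho,\tilde\rho$ be as in the definition of $F(p)$, and let $e,\zeta\to0$.

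Step 1 gives $\Delta u_1=-p/\rho+o(1)$ and $\Delta v_1\sim e\langle w,p\rangle/\rho^2$. Hence $\rho_2\sim\tilde\rho$ and $q_2\sim N\Delta v_1$. Step 2 then gives
$$ev_3\sim e\Delta v_2\sim-\frac{\|\omega\|\langle\omega,p\rangle}{\rho^2\tilde\rho},\qquad B_0u_3=F(p)+o(1).$$
Since $\langle p,B_0u_2\rangle\to0$, we have $\langle p,\Delta u_2\rangle\sim\langle\omega,p\rangle^2/(\rho\tilde\rho)^2$. Thus $\|\Delta u_2\|\asymp1$ and $N-\rho_3\asymp1$.

The next estimates need only $e\to0$, with $\zeta$ small and fixed. For $k=3,4,5$ in turn we find $v_{k+1}=O(e)$ and $\Delta u_k=-(B_0u_3+o(1))/N$, together with
$$\Delta v_3\asymp e^{-1},\quad q_4\asymp e^{-1},\quad N-\rho_4\asymp e^4;$$
$$\Delta v_4\asymp e,\quad q_5\asymp e^5,\quad N-\rho_5\asymp1;$$
$$\Delta v_5\lesssim e^5,\quad q_6\lesssim e^5,\quad\rho_6=R((B_0u_6,0))+o(1).$$
So state 6 is at rest with strict inequalities, and $u_6=u_3+o(1)$.

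Apply this three times, choosing first $\zeta$ and then $e_0<1/2$ small. For $e\le e_0$, the states at rest with $B_0u\in\mathcal C$ form an expanding trap, with $m=15$ and $\chi=(B_0u)^{(1)}$. None of the estimates involves $n$. With $e=e_0\varepsilon$ we have $\kappa\le(N+e)/(1-e)\le3\|\omega\|^2e_0^{-2}\varepsilon^{-2}$, and Lemma 2.2(ii) completes the proof. □

## 4. The threshold in three variables.

For $n=3$ we work with
$$B=\begin{pmatrix}1&0\\0&N\end{pmatrix},\qquad E=\begin{pmatrix}0&e\\e&c\end{pmatrix},\qquad N\ge1,\quad e\ge0,\quad e,c\to0.$$
Write $y_k=(u_k,v_k)$, $d_k=(\Delta u_k,\Delta v_k)$, and $Hy_k=(p_k,q_k)$. Put $t_k=\Delta v_k/\Delta u_k$, $\delta_k=q_k/p_k$, and $R(t)=(1+Nt^2)/(1+t^2)$. By (4),
$$d_k=-\frac{\big((\rho_k+c)p_k-eq_k,\ \rho_kq_k-ep_k\big)}{\rho_k(\rho_k+c)-e^2},\qquad t_k=\frac{\rho_k\delta_k-e}{\rho_k+c-e\delta_k},\tag{9}$$
$$p_{k+1}=(1-\rho_k)\Delta u_k,\qquad q_{k+1}=(N-\rho_k)\Delta v_k,\qquad\rho_{k+1}=R(t_k).\tag{10}$$
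If $\rho_k=R(t_{k-1})$, then $\delta_{k+1}=-t_k/t_{k-1}^2$. For $E=0$ this is the recurrence studied in [1, 5].

Solving for $u_{k+1}$ in terms of $(p_{k+1},q_{k+1})$ and using (10), we obtain
$$u_{k+1}=(1-\theta_k)u_k+\theta_k\ell_k,\qquad\ell_k=-\frac{eq_{k+1}}{N+c-e^2},\qquad\theta_k=\frac{1-e'}{\rho_k-e'},\tag{11}$$
where $e'=e^2/(N+c)$. Here $0<\theta_k\le1$, $\theta_k\sim1/\rho_k$, and $|\ell_k|\le e|\Delta v_k|$. Finally, let $Q_k=\frac12\langle y_k,Hy_k\rangle$, so that $2Q_k\sim u_k^2+Nv_k^2\sim p_k^2+q_k^2/N$.

The next two lemmas describe how the component $v$ is excited and then removed.

**LEMMA 4.1.** *Suppose that $N\gtrsim e^{-2}$, $u_1=1$, $1\le\rho_1\le1+e^2$, and $\delta_1=e(1-z)$ with $0<z\asymp1$. Then*
$$t_1\sim-ez,\quad\rho_2\sim1+Ne^2z^2,\quad t_2\sim-\rho_2/e,\quad v_3\sim\Delta v_2\sim-Nez/\rho_2\asymp1/e,$$
$$u_3=(\rho_1-1)-e^2z+o(e^2)+(1+o(1))Ne^2z/\rho_2^2,\qquad Q_1,Q_2\ll Q_3.$$

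*Proof.* We have $p_1\sim1$, so (9) gives $\Delta u_1\sim-1$ and $\Delta v_1\sim ez$. By (10), $p_2=(1+o(1))(\rho_1-1)$ and $q_2\sim Nez$. Hence $u_2=(\rho_1-1)-e^2z+o(e^2)$ and $v_2\sim ez$. Since $\rho_2\asymp Ne^2$, we have $\rho_2p_2\ll eq_2$. Now (9) gives $\Delta u_2\sim eq_2/\rho_2^2$ and $\Delta v_2\sim-q_2/\rho_2$, and all the assertions follow. □

**LEMMA 4.2.** *Suppose that $N\gtrsim e^{-2}$, $y_j=(u,v)$, and $\rho_j=R(t)$. Put $\xi=Nv/(t^2u)$ and assume*
$$u\lesssim ev\ll t^2u,\qquad t\gtrsim1/e,\qquad N\xi^4\gtrsim1.$$
*Then $t_j\sim Nv/u$, $t_{j+1}\sim-\xi$, $t_{j+2}\sim-e(1+\xi^2)/(N\xi^2)$, and*
$$u_{j+3}\sim p_{j+3}\sim u,\qquad\delta_{j+3}\sim e\,\frac{1+\xi^2}{N\xi^4},\qquad\rho_{j+3}-1\sim e^2\frac{(1+\xi^2)^2}{N\xi^4}.$$
*Moreover, $Q_{j+1},Q_{j+2},Q_{j+3}\ll Q_j$.*

*Proof.* At step $j$ we have $\rho_j\sim N$ and $N-\rho_j\sim N/t^2$. So $\Delta v_j\sim-v$, $q_{j+1}\sim-\xi u$, and $\ell_j\sim ev/t^2\ll u$. By (11), $\Delta u_j\sim-u/N$. Therefore $p_{j+1}\sim u$ and $t_j\sim Nv/u\gtrsim N/e$.

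At step $j+1$ we have $\rho_{j+1}\sim N$ and $\delta_{j+1}\sim-\xi$, with $e/N\ll\xi\ll N/e$. By (9), $t_{j+1}\sim-\xi$ and $\Delta u_{j+1}\sim-u/N$. Thus $p_{j+2}\sim u$.

At step $j+2$ we have $\rho_{j+2}\sim N\xi^2/(1+\xi^2)\to\infty$ and $\delta_{j+2}\sim\xi/t_j^2\sim1/(t^2t_j)\lesssim e^3/N$. By (9), $t_{j+2}\sim-e/\rho_{j+2}$ and $\Delta u_{j+2}\sim-u/\rho_{j+2}$. The formulas for state $j+3$ follow from (10).

The three values of $Q$ are $O(u^2+Nv^2/t^4)$, while $Q_j\sim Nv^2/2$. □

**THEOREM 4.3.** *For every $\nu\in(0,1)$ there is an $\varepsilon_0>0$ such that the pure iteration is stable whenever $n=3$, $0<\varepsilon\le\varepsilon_0$, and $f$ is admissible with $\kappa\le\nu\varepsilon^{-20/3}$.*

*Proof.* Suppose that the assertion fails along a sequence of problems with $\varepsilon\to0$. Use an eigenbasis of $A$ with $A_{11}\le A_{22}$ and $K_{12}\ge0$, and take $\beta=K_{11}$, $D=A_{11}+K_{11}$. This gives the model above, with $e\le\varepsilon/(1-\varepsilon)$, $|c|\le2\varepsilon/(1-\varepsilon)$, and $N+c\le\kappa$. Along a subsequence, $N^3e^{20}\to L\in[0,1)$. By Lemma 2.2(i), each problem has a trajectory of (3) with $\rho_k\in[1,N]$ and $\inf\|y_k\|>0$.

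Call step $k$ *flat* if $|t_k|\le2$ and *steep* otherwise. At a flat step, (11) gives $\Delta u_k\sim-u_k/\rho_k$. At a steep step, (4) gives $|\Delta v_k|\le2|q_k|/\rho_k$, and so
$$|q_{k+1}|\le2|q_k|/t_{k-1}^2.\tag{12}$$
There are infinitely many flat steps, since otherwise (11) and (12) would give $y_k\to0$. At flat steps, (4) bounds $\|y_k\|$ by a multiple of $|u_k|$. Hence the infimum of $|u_k|$ over the flat steps is positive. After renumbering and scaling, we may assume that step 0 is flat, $|u_0|=1$, and $|u_k|>1-1/(2N)$ at every flat step.

Let step $i$ be steep and let $j$ be the next flat step. Then $u_j$ is a convex combination of $u_{i+1},\ell_{i+1},\dots,\ell_{j-1}$. By (12),
$$\max\{|u_{i+1}|,\,2|\ell_i|/t_i^2\}>1-1/(2N)\quad\text{for every steep step }i.\tag{13}$$

We first show that the trajectory enters the set
$$\mathcal Z=\{1\le\rho\le1+e^2,\ \ 0\le\delta\le(1+3L)e/4\}.$$
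We have $|u_1|\le1-3/(4\rho_0)$, so step 1 is steep. By (11) and (13), $|\ell_1|>1/2$; in particular, $e>0$. Consequently $|u_2|\le2|\ell_1|$ and $|\Delta u_1|\le3|\ell_1|\le3e|\Delta v_1|$. It follows that
$$|t_1|\ge1/(3e),\qquad|\ell_1|/t_1^2\le3e^2|\Delta u_1|\le3e^2(1+|u_2|).$$
Now (13) forces $|u_2|>1-1/(2N)$, and hence $|\Delta u_1|\ge1/(4\rho_0)\gtrsim\Delta u_0$. On the other hand, $\rho_1\ge\frac25\sqrt N|t_0|$ gives
$$|\Delta v_1|\le2N|t_0\Delta u_0|/\rho_1\le5\sqrt N|\Delta u_0|.$$
Therefore $t_1\lesssim\sqrt N$, $N\gtrsim e^{-2}$, and $u_2\lesssim e\sqrt N\lesssim e^{-7/3}$. Since $e|v_2|\sim|\ell_1|$, Lemma 4.2 applies with $j=2$ and $\xi\gtrsim1/e$. So state 5 lies in $\mathcal Z$, and $u_5\lesssim e^{-7/3}$.

Now consider any visit to $\mathcal Z$ with $|u|=U\le|u_5|$. Give it the index 1 and scale so that $u_1=1$. Lemma 4.1 applies with $3(1-L)/4\le z\le1$. It shows that step 1 is flat, step 2 is steep, and $\ell_2/t_2^2\lesssim ev_3/t_2^2\asymp e^2/\rho_2^2$.

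We claim that $e^2/\rho_2^2\ll u_3$. If $\rho_2\le1/e$, this holds because $u_3\asymp1/\rho_2$. If $\rho_2>1/e$, then $Ue^2/\rho_2^2\lesssim e^{5/3}$. So (13) gives $U|u_3|>1/2$, and the claim again follows.

Only the last hypothesis of Lemma 4.2 remains to be checked for $j=3$. By Lemma 4.1,
$$\frac1{N\xi^4}\sim\frac{\rho_2^{12}u_3^4}{N^9e^{12}z^4}.\tag{14}$$
We consider two cases.

*Case 1.* If $L=0$, we use $\rho_2\asymp Ne^2$ and $u_3\lesssim e^2+1/(Ne^2)$. The quantity (14) is $O(N^3e^{20}+e^4/N)=o(1)$. Also, $|u_3|\le1/(4z)+o(1)\le1/3+o(1)$.

*Case 2.* If $L>0$, then $\rho_2\sim Ne^2z^2$ and $1/\rho_2\ll e^2$. Both $\rho_1-1$ and $e^2z$ lie in $[0,e^2]$, so $|u_3|\le(1+o(1))e^2$. The quantity (14) is at most $Lz^{20}+o(1)\le L+o(1)$.

In both cases Lemma 4.2 applies. The numbers $\delta_6/e$ and $(\rho_6-1)/e^2$ are positive and at most $L+o(1)$, and $|u_6|\le1/2$. Thus the trajectory returns to $\mathcal Z$ every five steps with $|u|$ at least halved. This contradicts the lower bound on $|u_k|$ at flat steps. □

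When $L=1$, the numerator of $t_6$ in (9) can vanish. The next lemma uses this cancellation to build a cycle of ten steps. For later use, the seventh step is allowed to be shortened.

**LEMMA 4.4.** *Let $c=0$, $e=\eta^3$, and $T=\{1\le\rho\le1+\eta^{20},\ |\delta|\le\eta^{23}\}$. As $\eta\to0$, one can choose $N\sim\eta^{-20}$ with the following property. Start in $T$ with $u_1=1$ and take ten steps of* (3)*, except that*
$$d_7=-\lambda(\hat\rho I+E)^{-1}Hy_7,\qquad\lambda\le1,\quad\hat\rho\ge\rho_7,\quad\lambda/\hat\rho\ge\eta^2.$$
*Then $\rho_7\sim2$, state $11$ lies in the interior of $T$, and*
$$u_{11}\sim\frac\lambda{\hat\rho^2\eta},\qquad Q_3\sim\frac{\eta^{-26}}2,\qquad Q_8\sim\Big(\frac\lambda{\hat\rho\eta}\Big)^2Q_3.$$
*Moreover, $Q_k\ll Q_3$ for $k=1,2,4,5,6,7$, and $Q_k\ll Q_8$ for $k=7,9,10,11$.*

*Proof.* Put $N=\nu\eta^{-20}$ with $\nu\in[1/2,2]$. Lemma 4.1 gives $u_3\sim-\eta^6$ and $v_3\sim-\eta^{-3}$. Lemma 4.2 then applies with $j=3$ and $\xi\sim\eta^5/\nu$. Together they give
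$$t_1\sim-\eta^3,\quad t_2\sim-\nu\eta^{-17},\quad t_3\sim\nu\eta^{-29},\quad t_4\sim-\eta^5/\nu,\quad t_5\sim-\nu\eta^{13},$$
$$p_6\sim-\eta^6,\qquad\rho_6-1\sim\nu^3\eta^6,\qquad\delta_6\sim\nu^3\eta^3.$$
By (9), $t_6=(\nu^3-1+o(1))\eta^3$. Consider the reference trajectory with $\rho_1=1$ and $\delta_1=0$. By the intermediate value theorem, there is a $\nu=1+o(1)$ for which it has $t_6=N^{-1/2}$. We fix this $\nu$.

Next we compare an arbitrary start in $T$ with the reference. By (9) and (10), $t_1=-e(1+O(\eta^{20}))$, $p_2/q_2=O(\eta^{37})$, and $t_2=-(R(t_1)/e)(1+O(\eta^{20}))$. Since $|tR'(t)/R(t)|\le2$, both $t_1$ and $t_2$ have relative errors $O(\eta^{20})$. The following slopes satisfy
$$t_{k+1}=-\frac{R(t_k)t_k+et_{k-1}^2}{R(t_k)t_{k-1}^2+et_k}.\tag{15}$$

TABLE 1. *Exponents of $\eta$ in* (15).

| $k$ | $R(t_k)t_k$ | $et_{k-1}^2$ | $R(t_k)t_{k-1}^2$ | $et_k$ | $t_{k+1}$ |
|---|---|---|---|---|---|
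| 2 | −37 | 9 | −14 | −14 | −29 |
| 3 | −49 | −31 | −54 | −26 | 5 |
| 4 | −5 | −55 | −68 | 8 | 13 |

Table 1 shows that the only cancellation is in the denominator for $k=2$, where two terms of order $\eta^{-14}$ have a sum of order $\eta^{-8}$. Hence $t_3,t_4,t_5,\delta_6$, and $\rho_6$ have relative errors $O(\eta^{14})$. By (9), $t_6=N^{-1/2}+O(\eta^{17})\sim\eta^{10}$ for every start in $T$, and so $\rho_7\sim2$.

Step 6 has $\Delta u_6\sim\eta^6$ and $\Delta v_6\sim\eta^{16}$. Thus $p_7,u_7\lesssim\eta^{12}$, $q_7\sim\eta^{-4}$, and $v_7\sim\eta^{16}$. Since $\lambda/\hat\rho^2\ge\eta^4$, step 7 gives
$$u_8\sim\Delta u_7\sim\frac{\lambda}{\hat\rho^2\eta},\qquad v_8\sim\Delta v_7\sim-\frac{\lambda}{\hat\rho\eta^4},\qquad t_7\sim-\frac{\hat\rho}e.$$
Lemma 4.2 applies with $j=8$ and $\xi\sim N/t_7\gtrsim\eta^{-15}$. It yields $u_{11}\sim u_8$, $\rho_{11}-1\sim\eta^{26}$, and $\delta_{11}\lesssim\eta^{53}$. The assertions on $Q_k$ follow from these values and from Lemmas 4.1 and 4.2. □

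**THEOREM 4.5.** *If $n=3$ and $\varepsilon>0$, the pure iteration is unstable for some admissible strictly convex quadratic. As $\varepsilon\to0$, this quadratic can be chosen with $\kappa\sim\varepsilon^{-20/3}$.*

*Proof.* Use (5) with a small $e=\eta^3<\varepsilon$ and $B=\operatorname{diag}(1,N)$ in the basis $w,w'$. For $\lambda=1$ and $\hat\rho=\rho_7$, Lemma 4.4 gives $u_{11}\sim u_1/(4\eta)$. So $T$ is an expanding trap with $\chi=u$, and Lemma 2.2(ii) applies. For small $\varepsilon$ we may take $e=(1-\varepsilon)\varepsilon$, and then $\kappa\sim N\sim\varepsilon^{-20/3}$. □

## 5. Consequences for the line search.

Theorems 2.3 and 2.4 of [2] state that every accumulation point of SPG1 or SPG2 is stationary. Both methods therefore converge to $0$ on (5). We show that the cycle of Lemma 4.4 survives their backtracking.

**THEOREM 5.1.** *Let $n\ge3$ and $\varepsilon>0$, and fix $\gamma<1/2$ and $\sigma_1$. There is an admissible strictly convex quadratic such that, for every $M\ge5$, both SPG1 and SPG2 backtrack infinitely often from an open set of pairs $(x_0,\alpha_0)$. This set contains pairs with $x_0$ arbitrarily close to $0$.*

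*Proof.* Take (5) with $e=\eta^3<\varepsilon$, where $\eta\le\sigma_1/2$ is small. Let $B=\operatorname{diag}(1,N,I)$ in an orthonormal basis beginning with $w,w'$, with $N$ as in Lemma 4.4. Write $y=(u,v,\tilde y)$. A shortened step is described by the parameter $\hat\rho$ of that lemma for SPG1, and by its parameter $\lambda$ for SPG2.

The matrix $E$ is block diagonal. No model step increases $\|\tilde y\|$, and the first step of a cycle multiplies it by at most $2\eta^{20}$. On the other hand, $|u_{11}|\ge\eta^3|u_1|/2$ when $\tilde y=0$. We add to $T$ the condition $\|\tilde y\|\le\zeta|u|$. For small $\zeta$, the ten steps still map $T$ into its interior.

For fixed $\eta$, the pairs $(\lambda,\hat\rho)$ lie in a compact set. As in the proof of Lemma 2.2(ii), the true steps near $0$ therefore return to $T$ as well. They reproduce the model values of $Q_k$ to any prescribed relative accuracy, provided that $\zeta$ and the neighborhood are small.

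By (2), the same is true of $f(x_k)$ at boundary points. The only other points are those of a shortened seventh step of SPG2. There $f$ has the additional second-order term $(1-\lambda)\langle d_7,Kd_7\rangle/(2\lambda)$. This is negligible compared with $Q_8\sim N\|d_7\|^2/2$, because $\|K\|\le2$ and $\lambda\ge\eta^2$.

It remains to follow the line search. Since $f$ is quadratic and $\frac12\langle x,\nabla^2f\,x\rangle\le f(x)$ on $\Omega$, condition (1) holds if
$$(1-\gamma)f(x_+)+\gamma f(x_k)+\gamma\big(\sqrt{f(x_k)}+\sqrt{f(x_+)}\big)^2\le f_k^{\rm ref}.\tag{16}$$
The left side is at most five times the larger of the two function values. It is asymptotic to $f(x_+)$ if $f(x_k)\ll f(x_+)$, and to $2\gamma f(x_k)$ if $f(x_+)\ll f(x_k)$.

As $M\ge5$, the reference value at steps $3,\dots,7$ is at least $f(x_3)$. By Lemma 4.4 and $2\gamma<1$, steps $3,\dots,6$ are accepted at the first trial. At step 7, every trial with $\eta^2\le\lambda/\hat\rho\le\eta/2$ satisfies (16). One backtrack multiplies $\lambda/\hat\rho$ by at least $\sigma_1$. So the accepted trial has $\lambda/\hat\rho\ge\sigma_1\eta/2\ge\eta^2$, as Lemma 4.4 requires.

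At steps $8,\dots,12$ the reference value is at least $f(x_8)$. Applying Lemma 4.4 to the next cycle gives $Q_{13}\sim Q_8/\hat\rho^2\le(\frac14+o(1))Q_8$. So these five steps are accepted at the first trial, and the pattern repeats.

Start the method at the eighth state of a pure cycle of small amplitude. All the inequalities used are strict, so nearby pairs may be used too. The iterates stay in $\{f\le f(x_0)\}$, where our approximations are valid. If backtracking stopped, every later cycle would at least double $|u|$, which is impossible in this bounded set. □

**COROLLARY 5.2.** *Let $\Omega\subset\mathbb R^n$, $n\ge3$, be a compact convex body with $C^2$ boundary, and let $\gamma<1/2$. The following are equivalent.*

(a) *$\Omega$ is a ball.*

(b) *At every boundary point, the pure iteration is stable for every admissible $f$.*

(c) *At every boundary point, for every admissible $f$ and all large $M$, each SPG1 sequence converging to that point backtracks finitely often.*

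*The same holds with SPG2 in* (c).

*Proof.* By Theorems 2.4, 3.2, 4.5, and 5.1, each of (b) and (c) is equivalent to $\varepsilon=0$ at every boundary point. Balls have this property. For the classical converse, the unit normal $\mathbf n$ satisfies $d\mathbf n=k\,dx$ for a scalar function $k$. In local graph coordinates, $\mathbf n_i$ depends only on $y_i$ for $i<n$. So $k=\mathbf n_1'(y_1)=\mathbf n_2'(y_2)$ is locally constant. The boundary is connected and compact, so $k$ is a nonzero constant and $\mathbf n-kx$ is constant. Hence the boundary is a sphere. □

## 6. Final remarks.

The change of variables suggested in [2] does more than simplify the projection. After it, the pure iteration is stable for every admissible problem. On a nonspherical ellipsoid in three or more variables, this fails for some strictly convex quadratic.

The source of the instability is visible in (11). A long spectral step makes the stiff component $v$ very large. On a sphere this does no lasting harm, because later short steps remove it. With unequal curvatures, the projection first transfers part of $v$ to the soft component $u$, which the short steps hardly change. Our examples use a cancellation to make this transfer outweigh the progress of the other steps. With two soft directions the cancellation can be arranged at $\kappa\asymp\varepsilon^{-2}$. With only one, it requires $N^3e^{20}\approx1$, which explains the exponent $20/3$.

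These are worst-case results. The examples are carefully tuned, we have not estimated $C_0$, and we make no claim about how often the instability occurs in practice. The sharp constant for $n\ge4$ remains to be determined, as do the thresholds at nonsmooth boundary points and for the second steplength of [1].
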